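# Full-matrix goodness-of-fit testing with the 20/60/20 rule in growing dimension and with unknown margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the null distribution of the statistic that compares whole conditional covariance matrices on the 20/60/20 split of a sample. For $n$ normal observations in dimension $k$, an explicit quadratic form in this matrix is chi-square up to an error $C/\sqrt n$, uniformly over all $2\le k\le n-2$, all means, all covariance matrices and all benchmarks. The standardised matrix itself is at total variation distance of exact order $\min\{1,\sqrt{k^3/n}\}$ from a Gaussian matrix. For fixed $k$, we also obtain a rank-based version, valid for Gaussian copulas with arbitrary continuous margins.

**Keywords:** conditional covariance, 20/60/20 rule, multivariate normality test, Gaussian copula, Berry–Esseen bound, normal scores

## 1. Introduction

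A natural check of a dependence model is to compare covariances in the centre and in the tails of the data. Conditioning changes covariances even in a normal population, so the regions must be chosen with care. Jaworski and Pitera (2016) showed that the effect cancels when a normal vector is split, according to any linear benchmark, in proportions close to 20/60/20. Bieniek et al. (2026) recently extended the uniqueness of this split to wide classes of dispersion measures. For other approaches to testing normality and Gaussian copulas, see Ebner and Henze (2020) and Amengual and Sentana (2020).

Jelito and Pitera (2021) turned the rule into a univariate test. Woźny et al. (2024) introduced a pairwise statistic $T_n$ and proved in their Theorem 4 that $T_n\to N(0,1)$ for a bivariate normal sample. That theorem concerns one matrix entry in dimension two, has no rate, and requires normal margins. Their Remark 4 leaves the distribution of the full matrix as an open problem. We know of no later solution.

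In this paper we solve that problem and address all three restrictions. The central object is the matrix $H_n$ in (3), and the main result is Theorem 2. It gives a chi-square test with error $C/\sqrt n$ in every dimension $k\le n-2$. It also shows that $H_n$ is asymptotically Gaussian in total variation if and only if $k^3=o(n)$. The case $k=2$ strengthens the theorem of Woźny et al. to a total variation bound that is uniform in all parameters. Theorem 3 removes the assumption on the margins when $k$ is fixed. All results concern the null distribution; we do not study power.

Several earlier ideas enter the proofs. The threshold $k^3=o(n)$ and the use of a cubic trace to detect it are known for Wishart matrices; see Jiang and Li (2015), Bubeck et al. (2016) and, for a non-asymptotic bound, Meyer (2026). Limit theorems for spectral statistics of two independent samples, with dimension proportional to the sample size, appear in Bai et al. (2015). In our setting the groups are selected by the data, and one error bound must cover all dimensions. We use Stein's method for Laplacian eigenfunctions (Meckes, 2009), the gamma Stein equation (Luk, 1994), trimmed sums (Stigler, 1973), and the invariance argument of Läuter (1996). The rank correction has the classical form of Ruymgaart et al. (1972) and Klaassen and Wellner (1997), with an extra term from the moving group boundaries.

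Section 2 fixes the notation, Section 3 introduces the matrix statistic, and Section 4 states the tests and their null distributions. All proofs are in Appendix A.

## 2. Preliminaries

We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_p$ denote the Frobenius, operator and $L^p$ norms.

Let $V\sim N(0,1)$. For $q\in(0,1/2)$, the points $x_1=\Phi^{-1}(q)$ and $x_2=-x_1$ cut the line into intervals $J_1,J_2,J_3$ with probabilities $(p_1,p_2,p_3)=(q,1-2q,q)$. The 20/60/20 rule states that for a unique $q\approx0.198$ the three variances $\operatorname{Var}[V\mid V\in J_a]$ have a common value $s^2$. We fix this $q$ and set $\lambda_a=\mathbb E[V\mid V\in J_a]$.

Fix a *contrast* $c\in\mathbb R^3\setminus\{0\}$ with $c_1+c_2+c_3=0$. For $v\in J_a$, put
$$w(v)=c_a/p_a,\qquad g(v)=w(v)(v-\lambda_a),$$
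and let $f$ be the primitive of $2g$ with $\mathbb Ef(V)=0$. Define
$$\kappa_j=\mathbb Ew(V)^j,\quad \kappa=\kappa_4/\kappa_2^2,\quad C_1=\mathbb Ef(V)^2,\quad C_2=\mathbb Eg(V)^2=s^2\kappa_2,\quad C_3=2\kappa_2 .$$
We have $\kappa_1=0$. Also $\kappa>1$, because constant $|w|$ would force $\pm q\pm(1-2q)\pm q=0$.

The statistics $T_n,L_n,R_n$ of Woźny et al. correspond to $c=(1,-2,1)$, $(1,-1,0)$, $(0,-1,1)$. In all three cases $\kappa_3\ne0$. For the first contrast, $(C_1,C_2,C_3)\approx(3.20,3.64,33.44)$.

Put $d=k-1$ and $N=n-2$. Let $\Xi$ be a $d\times d$ GOE matrix: it is symmetric, with independent centred normal entries of variance 2 on the diagonal and 1 above it. With $\xi_0\sim N(0,1)$ and $\xi\sim N_d(0,I)$, all independent, set
$$G=\begin{pmatrix}\sqrt{C_1}\,\xi_0&\sqrt{C_2}\,\xi^\top\\ \sqrt{C_2}\,\xi&\sqrt{\kappa_2}\,\Xi\end{pmatrix}.\tag{1}$$
Except in the proof of Theorem 3, the constants $C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $c$, and on $p$ in $L^p$ bounds.

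## 3. Conditional covariance matrices and the sample equilibrium

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^k$, with $n\ge16$ and $2\le k\le n-2$. Let $\hat\mu$ and $\hat\Sigma$ be the sample mean and covariance matrix, with divisor $n$. The *loading factor* $\alpha\ne0$ may be fixed or may be any measurable function of $(\hat\mu,\hat\Sigma)$, such as the first sample principal component.

Order the observations by the benchmark $Y_i=\alpha^\top X_i$ and cut after positions $[nq]$ and $[n(1-q)]$. This gives index sets $I_1,I_2,I_3$ of sizes $m_1,m_2,m_3$. Let $\hat\Sigma_a$ be the sample covariance matrix on $I_a$, with divisor $m_a$, and define
$$D_n=\sqrt n\,(c_1\hat\Sigma_1+c_2\hat\Sigma_2+c_3\hat\Sigma_3).\tag{2}$$
Choose a measurable function $\hat L$ of $(\hat\mu,\hat\Sigma)$ such that $\hat L\hat L^\top=\hat\Sigma$ and the first column of $\hat L$ is $\hat\Sigma\alpha/(\alpha^\top\hat\Sigma\alpha)^{1/2}$. The standardised matrix, partitioned as in (1), is
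$$H_n=\hat L^{-1}D_n\hat L^{-\top}=\begin{pmatrix}H_{11}&H_{21}^\top\\H_{21}&H_{22}\end{pmatrix}.\tag{3}$$

Let $u\in\mathbb R^n$ be the vector $(Y_i-\bar Y)_i$ scaled to unit length. Let $\Pi$ be the orthogonal projection onto the $N$-dimensional space $\mathcal V=\{\mathbf 1,u\}^\perp$. Let $P_a$ be the orthogonal projection onto the vectors that are supported on $I_a$ and have zero sum. The matrix $A=\sum_a(nc_a/m_a)P_a$ is a function of $u$.

**Proposition 1** (Exact pivotality). *Let $X_i\sim N_k(\mu,\Sigma)$ with $\Sigma$ nonsingular. Then $H_n=\sqrt n\,[u,U]^\top A[u,U]$, where $[u,U]$ is a uniformly distributed orthonormal $k$-frame in $\mathbf 1^\perp$, independent of $(\hat\mu,\hat\Sigma)$.*

## 4. Goodness-of-fit tests based on the full matrix

### 4.1. Normal margins

The test statistic adds the squared norms of the three blocks of $H_n$, each on its own scale. From the benchmark sample compute
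$$\eta=|\Pi Au|,\qquad \bar a=\tfrac1N\operatorname{tr}(\Pi A\Pi),\qquad \sigma^2=\tfrac1N\|\Pi A\Pi\|^2-\bar a^2,$$
and set
$$Q_n=\frac{H_{11}^2}{C_1}+\frac Nn\left(\frac{|H_{21}|^2}{\eta^2}+\frac{\|H_{22}-\sqrt n\,\bar aI\|^2}{2\sigma^2}\right).$$
This value does not depend on the choice of $\hat L$. With $\zeta=d(N-d)/N$, define
$$\mathfrak m=k+\frac{Nd(dN+N-2)}{2(N-1)(N+2)},\qquad \nu=1+\zeta\left(\frac{3+\zeta}2+(\kappa-1)\frac{d^2}N\right).$$
For fixed $k$, both numbers equal $k(k+1)/2+O(1/n)$.

For $k=2$, write the rows of $\hat L$ as $\hat\sigma_j(\cos\gamma_j,\sin\gamma_j)$. The statistics $T_n,L_n,R_n$ equal $(D_n)_{12}/\hat\tau$ for their respective contrasts, where
$$\hat\tau^2=\hat\sigma_1^2\hat\sigma_2^2\left(C_1\cos^2\gamma_1\cos^2\gamma_2+C_2\sin^2(\gamma_1+\gamma_2)+C_3\sin^2\gamma_1\sin^2\gamma_2\right).\tag{4}$$
Woźny et al. write (4) in terms of sample covariances. Their versions $\tilde T_n,\tilde L_n,\tilde R_n$ first transform the sample by an invertible matrix that depends on $\hat\Sigma$.

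**Theorem 2.** *Let $X_i\sim N_k(\mu,\Sigma)$ with $\Sigma$ nonsingular. There are constants $C$ and $n_0$, depending only on the contrast, such that the following statements hold for all $n\ge16$, $2\le k\le n-2$, $\mu$, $\Sigma$ and $\alpha$.*

*(i) We have*
$$\sup_{x\in\mathbb R}\left|\mathbb P[Q_n-\mathfrak m+\nu\le x]-\mathbb P[\chi^2_\nu\le x]\right|\le\frac C{\sqrt n}.$$

*(ii) We have $d_{TV}(H_n,G)\le C\sqrt{k^3/n}$. If $\kappa_3\neq0$ and $n\ge n_0$, then also*
$$d_{TV}(H_n,G)\ge C^{-1}\min\{1,\sqrt{k^3/n}\}\qquad\text{and}\qquad d_{TV}(H_n,G)\ge1-Cn/k^3 .$$

*(iii) For $k=2$, each of $T_n,L_n,R_n,\tilde T_n,\tilde L_n,\tilde R_n$ is within total variation distance $C/\sqrt n$ of $N(0,1)$.*

**Remark 1** (Range of dimensions). Part (i) remains valid far beyond the range in which $H_n$ is Gaussian. Its range is maximal for this statistic. For $k=n-1$ the difference $Q_n-H_{11}^2/C_1$ is constant, and for $k\ge n$ the matrix $\hat\Sigma$ is singular.

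**Remark 2** (Arbitrary matrix norms). Take $G$ independent of the data. By Proposition 1 and part (ii), the conditional law of $D_n$ given $(\hat\mu,\hat\Sigma)$ is within $C\sqrt{k^3/n}$ of that of $\hat LG\hat L^\top$. So every norm of $D_n$ can be calibrated by simulating $G$.

### 4.2. Unknown margins

Now let $X_i$ have continuous margins and a Gaussian copula with nonsingular correlation matrix $R$. Let $Z_i\sim N_k(0,R)$ be the latent normal vectors, and let $Z$ be a generic copy. The *normal scores* are $\hat Z_{ij}=\Phi^{-1}(r_{ij}/(n+1))$, where $r_{ij}$ is the rank of $X_{ij}$ in column $j$. Fix $\alpha\ne0$ and let $D_n^{\rm rk}$ be the matrix (2) computed from $(\hat Z_i)$. Ties in the benchmark may be broken arbitrarily.

Rescaling $\alpha$ does not change $D_n^{\rm rk}$, so in the following formulas we take $\alpha^\top R\alpha=1$. With $\beta=R\alpha$, $v=\alpha^\top z$ and $y=z-\beta v$, define
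$$\Psi(z)=f(v)\beta\beta^\top+g(v)(\beta y^\top+y\beta^\top)+w(v)(yy^\top-R+\beta\beta^\top),$$
$$\Theta_j(t)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathbb E[\Psi(Z+\varepsilon e_j)\mid Z_j=t],$$
$$\Psi^{\rm rk}(z)=\Psi(z)+\sum_{j=1}^k\int_{\mathbb R}\big(1_{\{z_j\le t\}}-\Phi(t)\big)\Theta_j(t)\,dt .$$
Here $Z_j$ is the $j$th coordinate of $Z$, and (17) below gives $\Theta_j$ explicitly. Let $\Omega(R)$ be the covariance matrix of the above-diagonal entries of $\Psi^{\rm rk}(Z)$. Let $\mathbf d_n$ be the vector of above-diagonal entries of $D_n^{\rm rk}$, and let $\hat R$ be the sample correlation matrix of the normal scores.

**Theorem 3.** *For fixed $k\ge2$,*
$$D_n^{\rm rk}=n^{-1/2}\sum_{i=1}^n\Psi^{\rm rk}(Z_i)+o_{\mathbb P}(1).$$
*The matrix $\Omega(R)$ is positive definite, and $\Omega(\hat R)^{-1/2}\mathbf d_n\xrightarrow{d}N(0,I)$. In particular, $\mathbf d_n^\top\Omega(\hat R)^{-1}\mathbf d_n\xrightarrow{d}\chi^2_{k(k-1)/2}$.*

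**Remark 3** (The correction is necessary). Take $k=2$, $R=I$, $\alpha\propto(1,1)$ and $c=(1,-2,1)$. Then $\Theta_j(t)=\frac d{dt}\mathbb E[\Psi\mid Z_j=t]$, so $\Psi^{\rm rk}=\Psi-\sum_j\mathbb E[\Psi\mid Z_j]$. Hence
$$\Omega(I)=\operatorname{Var}\Psi_{12}-2\operatorname{Var}\mathbb E[\Psi_{12}\mid Z_1].$$
The last variance is positive, since $\mathbb E[\Psi_{12}\mid Z_1=t]\sim-\lambda_3t/(\sqrt2q)$ as $t\to\infty$. On the other hand, $\hat\tau^2\to\operatorname{Var}\Psi_{12}$. So $T_n$ computed from normal scores has limiting variance strictly below one.

## Appendix A. Auxiliary results and proofs

In proving Theorem 2 we may assume that $n$ is large, because the upper bounds are otherwise trivial.

**Proof of Proposition 1.** Let $X_c$ be the centred $n\times k$ data matrix. The law of the data is invariant under rotations of $\mathbb R^n$ that fix $\mathbf 1$, and these rotations preserve $(\hat\mu,\hat\Sigma)$. Hence, given $(\hat\mu,\hat\Sigma)$, the frame $[u,U]=n^{-1/2}X_c\hat L^{-\top}$ is uniform in $\mathbf 1^\perp$. Its first column is $u$ by the choice of $\hat L$. It remains to note that $\hat\Sigma_a=X_c^\top P_aX_c/m_a$. ∎

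Let $\mathcal V_a\subset\mathcal V$ consist of the vectors supported on $I_a$. Its dimension is $n_a=m_a-2$, and $A$ acts on it as the scalar $nc_a/m_a$. The orthogonal complement $\mathcal V_0$ of $\mathcal V_1\oplus\mathcal V_2\oplus\mathcal V_3$ in $\mathcal V$ has dimension 4. It is invariant under $\Pi A\Pi$ and contains $\Pi Au$. Thus, uniformly in $u$,
$$\operatorname{tr}(\Pi A\Pi)^j=n\kappa_j+O(1)\quad(1\le j\le4),\qquad \bar a=O(1/n),\qquad\sigma^2=\kappa_2+O(1/n).\tag{5}$$
Almost surely $\sigma>0$, since the scalars $nc_a/m_a$ take both signs. Also $\eta>0$. Indeed, if $Au=\lambda u$, then summing over $I_1$ gives $\lambda=0$, while $Au\ne0$.

On $\mathcal V\cong\mathbb R^N$ define $B=(\Pi A\Pi-\bar aI)/\sigma$ and $b=\Pi Au/\eta$. Then $\operatorname{tr}B=0$, $\operatorname{tr}B^2=N$, $\|B\|_{\rm op}\le C$ and $|b|=1$. Given $u$, the matrix $U$ is a uniform $d$-frame in $\mathcal V$. With
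$$h=\sqrt N\,U^\top b,\qquad F=\sqrt N\,U^\top BU,\qquad W=|h|^2+\tfrac12\|F\|^2,$$
we have
$$H_{21}=\sqrt{n/N}\,\eta h,\qquad H_{22}=\sqrt{n/N}\,\sigma F+\sqrt n\,\bar aI,\qquad Q_n=H_{11}^2/C_1+W.\tag{6}$$

### A.1. The benchmark entry

**Lemma 1.** *We have $d_{TV}(H_{11},N(0,C_1))\le Cn^{-1/2}$ and $\mathbb E|\eta^2-C_2|\le Cn^{-1/2}$.*

*Proof.* Realise $u$ as the centred and normalised version of $V\sim N_n(0,I)$. Then $u$ is independent of the sample variance $\hat s^2$ of $V$. Write $O_*(a_n)$ for a variable whose $L^p$ norm is $O(a_n)$ for every fixed $p$. In particular, $\hat s^{\pm1}=1+O_*(n^{-1/2})$.

Fix $x\in\{x_1,x_2\}$, and put $l=[n\Phi(x)]$ and $l'=\#\{i:V_i\le x\}$. The sets $\{i:V_i\le V_{(l)}\}$ and $\{i:V_i\le x\}$ differ in $|l-l'|=O_*(\sqrt n)$ indices. On these indices, $|V_i-x|\le|V_{(l)}-x|=O_*(n^{-1/2})$. Both estimates follow from binomial tail bounds. Hence, for every polynomial $\pi$,
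$$\sum_{i\le l}\pi(V_{(i)})=\sum_i\pi(V_i)1_{\{V_i\le x\}}+(l-l')\pi(x)+O_*(1).$$
Since $\mathbb E[l-l']=O(1)$, the average of $\pi(V_i)$ over $I_a$ estimates $\mathbb E[\pi(V_1)\mid V_1\in J_a]$ with error $O_*(n^{-1/2})$ and bias $O(1/n)$. The same therefore holds for the block variances $\hat s_a^2$ as estimators of $s^2$. As $\hat s^2H_{11}=\sqrt n\sum_ac_a\hat s_a^2$, we obtain
$$\mathbb EH_{11}=O(n^{-1/2}),\qquad u^\top Au=O_*(n^{-1/2}).$$

For $i\in I_a$, the coordinate $(AV)_i$ is $nc_a/m_a$ times the deviation of $V_i$ from its block mean. Let $\mathcal M$ be the set of exceptional indices at the two cuts. The estimates above give
$$\mathbf b(V):=\Pi Au=Au-(u^\top Au)u=n^{-1/2}\big((g(V_i))_i+e+e'\big),$$
where $|e|=O_*(1)$, the vector $e'$ is supported on $\mathcal M$, and $\max_i|e_i'|=O_*(1)$.

Let $V^t=tV+\sqrt{1-t^2}\,V'$, where $V'$ is an independent copy of $V$. Since $V'$ is independent of $\mathcal M$, we have $\sum_{i\in\mathcal M}|g(V_i^t)|=O_*(\sqrt n)$. Also $|e'|^2=O_*(\sqrt n)$, and the pair $(V,V^t)$ is exchangeable. Expanding the scalar product gives, uniformly in $t\in[0,1]$,
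$$\langle\mathbf b(V),\mathbf b(V^t)\rangle=\mathbb E[g(V_1)g(V_1^t)]+O_*(n^{-1/2}).\tag{7}$$
The case $t=1$ proves the second claim.

As a function of $V$, the variable $H_{11}$ is bounded and is locally Lipschitz off the line $\mathbb R\mathbf 1$. Its gradient $2\mathbf b(V)/\hat s$ is square integrable. The Gaussian Stein bound (Nourdin and Peccati, 2012, Chapter 5) states that
$$d_{TV}\big(H_{11}-\mathbb EH_{11},N(0,C_1)\big)\le\frac2{C_1}\,\mathbb E\left|\int_0^1\langle\nabla H_{11}(V),\nabla H_{11}(V^t)\rangle\,dt-C_1\right|.$$
The Gaussian covariance identity gives $C_1=\operatorname{Var}f(V_1)=4\int_0^1\mathbb E[g(V_1)g(V_1^t)]\,dt$. By (7), the right-hand side is $O(n^{-1/2})$. Removing the centring costs another $O(n^{-1/2})$. ∎

### A.2. Gaussian approximation of the remaining entries

Let $d_H^2=\int(\sqrt p-\sqrt{p'})^2$ be the squared Hellinger distance. Recall that $d_{TV}\le d_H$, that $d_H^2\le2d_{TV}$, and that $d_H^2$ is at most the Kullback–Leibler divergence. The distance $d_H$ contracts under measurable maps, and $d_H^2$ is subadditive over independent coordinates. We also use
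$$d_H^2\big(N(x,y^2),N(0,1)\big)\le C\big(x^2+(y-1)^2\big),\qquad y\ge0.\tag{8}$$

**Lemma 2.** *Given $u$, we have $d_H\big((h,F),(\xi,\Xi)\big)\le C\sqrt{d^3/n}$.*

*Proof.* We may assume that $d^3/n$ is small. First let $S$ be a standard $d\times d$ Wishart matrix with $m>d+3$ degrees of freedom. Its score is $\varsigma=\frac12((m-d-1)S^{-1}-I)$. The inverse Wishart moments (von Rosen, 1988) are
$$\mathbb ES^{-1}=\frac I{m-d-1},\qquad\mathbb E\operatorname{tr}S^{-2}=\frac{d(m-1)}{(m-d)(m-d-1)(m-d-3)}.$$
They give $\mathbb E\|\varsigma\|^2\le d(d+1)/(4(m-d-3))$ and $\mathbb E\langle\varsigma,S-mI\rangle=-d(d+1)/2$. Also $\mathbb E\|S-mI\|^2=md(d+1)$. The matrix $mI+\sqrt m\,\Xi$ is isotropic normal with variance $2m$. The Gaussian logarithmic Sobolev inequality therefore yields
$$d_H^2(S,mI+\sqrt m\,\Xi)\le m\,\mathbb E\Big\|\varsigma+\frac{S-mI}{2m}\Big\|^2\le\frac{d(d+1)(d+3)}{4(m-d-3)}.\tag{9}$$

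Now write $U=\mathsf Z(\mathsf Z^\top\mathsf Z)^{-1/2}$, where $\mathsf Z$ is a standard normal $N\times d$ matrix. Split $\mathsf Z$ into its components $\mathsf Z_a$ in $\mathcal V_a$. For $a=1,2,3$, put $S_a=\mathsf Z_a^\top\mathsf Z_a$, and let $\omega_a$ be the value of $B$ on $\mathcal V_a$. With $S'=S_1+S_2+S_3$, $S=S'+\mathsf Z_0^\top\mathsf Z_0$ and $K=(S/N)^{-1/2}$, we get
$$h=K\mathsf Z_0^\top b,\qquad F=N^{-1/2}K\Big(\sum_{a=1}^3\omega_aS_a+\mathsf Z_0^\top B\mathsf Z_0\Big)K.$$
Replace the $S_a$ by independent matrices $n_aI+\sqrt{n_a}\,\Xi_a$. Call the resulting pair $(h^*,F^*)$, setting it to zero if $S$ is not positive definite. By (9), this replacement costs $C\sqrt{d^3/n}$ in Hellinger distance.

Put $\bar\omega=\sum n_a\omega_a/\sum n_a=O(1/n)$ and $v=\sum n_a(\omega_a-\bar\omega)^2=N+O(1)$. In the new model, $\sum\omega_aS_a=\bar\omega S'+\sqrt v\,\Xi'$, where $\Xi'$ is a GOE matrix independent of $(S',\mathsf Z_0)$. So, when $S$ is positive definite,
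$$F^*=K\big(\sqrt{v/N}\,\Xi'+M\big)K,\qquad M=N^{-1/2}(\bar\omega S'+\mathsf Z_0^\top B\mathsf Z_0).$$
Both $\mathbb E\|M\|^2$ and $\mathbb E\|S/N-I\|^2$ are $O(d^2/n)$.

Condition on $(S',\mathsf Z_0)$ and apply (8) entrywise in an eigenbasis of $K$. On the event $\|S/N-I\|\le1/2$, the conditional value of $d_H^2(F^*,\Xi)$ is at most
$$C\big(d\,\|S/N-I\|^2+d^2/n^2+\|M\|^2\big).$$
The complementary event has probability $O(d^2/n)$. Since $h^*$ is a function of $(S',\mathsf Z_0)$, we obtain $d_H^2((h^*,F^*),(h^*,\Xi))\le Cd^3/n$, with $\Xi$ independent of $h^*$.

Finally, $d_H(h^*,h)\le C\sqrt{d^3/n}$, and $h/\sqrt N$ is distributed as $d$ coordinates of a uniform unit vector in $\mathbb R^N$. Diaconis and Freedman (1987) proved that $d_{TV}(h,\xi)\le2(d+3)/(N-d-3)$. The triangle inequality completes the proof. ∎

### A.3. Moments of a random projection

Throughout this subsection and the next we condition on $u$. Regard $U$ as the first $d$ columns of a Haar matrix $O\in SO(N)$, and put $P=UU^\top$. Let $\partial_{ij}$ denote differentiation along the rotation generated by $e_ie_j^\top-e_je_i^\top$. Define
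$$\mathcal L=\sum_{i<j}\partial_{ij}^2,\qquad\Gamma(\varphi,\psi)=\sum_{i<j}\partial_{ij}\varphi\,\partial_{ij}\psi .$$
These operators do not depend on the orthonormal basis, and $\mathbb E[\psi\mathcal L\varphi]=-\mathbb E\Gamma(\varphi,\psi)$.

Use the basis formed by the columns of $O$. For $i\le d<j$ we have $\partial_{ij}P=-(e_ie_j^\top+e_je_i^\top)$ and $\partial^2_{ij}P=-2(e_ie_i^\top-e_je_j^\top)$. For the other pairs both derivatives vanish. Hence, for symmetric $M$ and $M'$,
$$\mathcal LP=-2(NP-dI),\qquad\Gamma(\operatorname{tr}PM,\operatorname{tr}PM')=4\operatorname{tr}\big(PM(I-P)M'\big).\tag{10}$$

Set
$$\theta_0=\operatorname{tr}PB,\qquad\theta_1=\tfrac N2\operatorname{tr}(PBPB),\qquad\theta_2=Nb^\top Pb,\qquad\theta_3=\operatorname{tr}PB^2,$$
so that $W=\theta_1+\theta_2$. Since
$$\sum_{i<j}\operatorname{tr}(\partial_{ij}P\,B\,\partial_{ij}P\,B)=2\sum_{i\le d<j}(B_{ii}B_{jj}+B_{ij}^2)=2(-\theta_0^2+\theta_3-2\theta_1/N),$$
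the product rule gives
$$\mathcal L\theta_1=-4(N+1)\theta_1+2N(d+1)\theta_3-2N\theta_0^2.\tag{11}$$

We have $\mathbb E\theta_3=d$. Taking expectations in (11) gives $2(N+1)\mathbb E\theta_1=Nd(d+1)-N\mathbb E\theta_0^2$. From (10) we get $N\mathbb E\theta_0^2=2d-4\mathbb E\theta_1/N$. Solving these equations, and applying the same computation to any traceless symmetric $M$, we find
$$\mathbb E\theta_1=\frac{Nd(dN+N-2)}{2(N-1)(N+2)},\qquad\operatorname{Var}\operatorname{tr}PM=\frac{2\zeta\,\|M\|^2}{(N-1)(N+2)}.\tag{12}$$
In particular, $\mathbb EW=\mathfrak m-1$.

We need two standard concentration facts; see Meckes (2019, Chapter 5). Let $U'$ be a uniform $r$-frame. For symmetric $M$ with $\|M\|_{\rm op}\le C$, put $F_M=\sqrt N\,U'^\top(M-\frac{\operatorname{tr}M}NI)U'$.

- **(F1)** The variables $\|F_M\|_{\rm op}$ and $\sqrt N|U'^\top x|$, for $|x|\le C$, are $O(\sqrt r)$ in every $L^p$. This follows from concentration on the sphere and a $1/4$-net of size $9^r$.
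- **(F2)** If $\varphi$ is a polynomial in a bounded number of such matrices $F_M$, then $\|\varphi-\mathbb E\varphi\|_p\le C\big\|\,\|\nabla\varphi\|\,\big\|_p$ for $p=2,4$. The gradient is taken in the matrix arguments. This follows from the Poincaré inequality on $SO(N)$, whose constant is $O(1/N)$, because $O\mapsto F_M$ is $C\sqrt N$-Lipschitz. For $p=4$, apply that inequality also to $(\varphi-\mathbb E\varphi)^2$.

Put $r=\min(d,N-d)$ and $\nu_0=\nu-1$. Since $\zeta\asymp r$ and $\kappa>1$, we have $\nu_0\asymp dr$. A tilde denotes centring.

**Lemma 3.** *There are random variables $\tau$ and $\rho$ such that $W^*=\tilde W+\nu_0$ satisfies*
$$\mathbb E[(W^*-\nu_0)\psi(W^*)]=\mathbb E[\tau\psi'(W^*)]+\mathbb E[\rho\,\psi(W^*)]\tag{13}$$
*for all bounded Lipschitz $\psi$, and*
$$\|\tau-2W^*\|_2\le C\nu_0/\sqrt N,\qquad\|\rho\|_2\le C\sqrt{\nu_0}/N .$$

*Proof. Step 1: the identity.* Let $\gamma=N(d+1)/(N+2)$ and write $\tilde W=W_1+W_2$, where
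$$W_1=\tilde\theta_2+\gamma\tilde\theta_3,\qquad W_2=\tilde\theta_1-\gamma\tilde\theta_3 .$$
By (10) and (11),
$$W_1=-\frac{\mathcal LW_1}{2N},\qquad W_2=-\frac{\mathcal LW_2}{4(N+1)}+\rho,\qquad\rho=-\frac N{2(N+1)}\big(\theta_0^2-\mathbb E\theta_0^2\big).\tag{14}$$
Integration by parts gives (13) with $\tau=\Gamma(\varphi,W)$, where $\varphi=W_1/(2N)+W_2/(4(N+1))$.

A prime will denote quantities built from whichever of $P$ and $I-P$ has rank $r$, with $P$ chosen in case of a tie. Replacing $P$ by $I-P$ acts as
$$(\theta_0,\tilde\theta_1,\tilde\theta_2,\tilde\theta_3)\mapsto(-\theta_0,\ \tilde\theta_1-N\tilde\theta_3,\ -\tilde\theta_2,\ -\tilde\theta_3).\tag{15}$$
By (F2), $\|\theta_0'\|_4\le C\sqrt{r/N}$. Thus $\|\rho\|_2\le Cr/N\le C\sqrt{\nu_0}/N$.

*Step 2: the variance.* We have $W_1=\operatorname{tr}PM$ for the traceless matrix $M=Nbb^\top-I+\gamma(B^2-I)$. By (5), $\|M\|^2=N^2+(\kappa-1)d^2N+O(Nd)$. Since $Nd\le N^{-1/2}(N^2+d^2N)$, formula (12) gives
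$$\operatorname{Var}W_1=2\zeta\big(1+(\kappa-1)d^2/N\big)\big(1+O(N^{-1/2})\big).$$

To treat $W_2$, keep $B$ fixed and let $d$ range over $\{0,\dots,N\}$. If $o_i$ are the columns of $O$ and $x_{ij}=(o_i^\top Bo_j)^2$, then
$$W_2=\frac N2\sum_{i,j\le d}\tilde x_{ij}-\gamma\sum_{i\le d}\sum_{j\le N}\tilde x_{ij}.$$
The array $(x_{ij})$ is jointly exchangeable and $\gamma$ is affine in $d$. Hence $\operatorname{Var}W_2$ is a polynomial in $d$ of degree at most four, vanishing at $d=0$.

The substitution $d\mapsto N-d$ turns $\gamma$ into $N-\gamma$. So, by (15), this polynomial is invariant under that substitution. It must therefore equal $\zeta(y_1+y_2\zeta)$, with $y_1,y_2$ independent of $d$.

For $d\in\{1,2\}$, Lemma 2, (F1) and the Cauchy–Schwarz inequality give
$$\operatorname{Var}\theta_1=\operatorname{Var}\big(\tfrac12\|\Xi\|^2\big)+O(N^{-1/2})=d(d+1)+O(N^{-1/2}).$$
For these $d$, we also have $\|\gamma\tilde\theta_3\|_2=O(N^{-1/2})$ and $\zeta=d+O(1/N)$. It follows that $y_1,y_2=1+O(N^{-1/2})$. Thus, for every $d$,
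$$\operatorname{Var}W_2=\zeta(1+\zeta)\big(1+O(N^{-1/2})\big).$$

By (14) and the symmetry of $\mathcal L$, we have $\mathbb EW_1W_2=\frac N{2(N+1)}\mathbb EW_1W_2+\mathbb EW_1\rho$. Hence $|\mathbb EW_1W_2|\le2\|W_1\|_2\|\rho\|_2\le C\nu_0/N$. Altogether, $\operatorname{Var}W=2\nu_0(1+O(N^{-1/2}))$. Since $\mathbb E\tau=\operatorname{Var}W-\mathbb E\rho\tilde W$, we obtain $\mathbb E[\tau-2W^*]=O(\nu_0/\sqrt N)$.

*Step 3: the fluctuations.* It remains to show that the standard deviation of $\tau-2W$ is $O(dr/\sqrt N)$. By (15), with a common sign and non-random coefficients,
$$\tilde W=\tilde\theta_1'\pm\tilde\theta_2'+O(d)\tilde\theta_3',\qquad N\varphi=\frac N{4(N+1)}\tilde\theta_1'\pm\frac12\tilde\theta_2'+O(d)\tilde\theta_3' .$$
Writing $\Gamma_{ij}=\Gamma(\theta_i',\theta_j')/N$, we get
$$\tau=\frac N{4(N+1)}\Gamma_{11}+\frac12\Gamma_{22}+O(1)\Gamma_{12}+O(d)\Gamma_{13}+O(d)\Gamma_{23}+O(d^2)\Gamma_{33}.$$

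Put $B_j=U'^\top B^jU'$ and $h_j=\sqrt N\,U'^\top B^jb$. The gradients of $\theta_1',\theta_2',\theta_3'$ with respect to $P'$ are $NBP'B$, $Nbb^\top$ and $B^2$. Formula (10) gives the middle column of the following table. The last column follows from (F1), (F2) and $\|B_j\|_{\rm op}\le C$.

| Quantity | Value | Standard deviation |
|---|---|---|
| $\Gamma_{11}-8\theta_1'$ | $4N^{-1/2}\operatorname{tr}(F_B^2F_{B^2})-4N^{-1}\operatorname{tr}F_B^4$ | $O(r^{3/2}/\sqrt N)$ |
| $\Gamma_{22}-4\theta_2'$ | $-4(h_0^\top h_0)^2/N$ | $O(r^2/N)$ |
| $\Gamma_{12}$ | $4N^{-1/2}h_0^\top F_B(h_1-B_1h_0)$ | $O(r^{3/2}/\sqrt N)$ |
| $\Gamma_{13}$ | $4\operatorname{tr}(B_1B_3-B_1^2B_2)$ | $O(\sqrt{r/N})$ |
| $\Gamma_{23}$ | $4N^{-1}(h_2^\top h_0-h_0^\top B_2h_0)$ | $O(r/N)$ |
| $\Gamma_{33}$ | $4N^{-1}\operatorname{tr}(B_4-B_2^2)$ | $O(\sqrt r/N^{3/2})$ |

In the same way, $\theta_1'$ and $\theta_2'$ have standard deviations $O(r)$, and $\theta_3'$ has standard deviation $O(\sqrt{r/N})$. Hence $\tau-2\theta_1'-2\theta_2'$ has standard deviation $O(dr/\sqrt N)$.

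If $d\le N/2$, then $W=\theta_1'+\theta_2'$ and we are done. If $d>N/2$, then $W-\theta_1'-\theta_2'$ has standard deviation $O(r+d\sqrt{r/N})=O(dr/\sqrt N)$. ∎

### A.4. Chi-square approximation

**Lemma 4.** *Let $\nu_0\ge8$, let $W^*$ satisfy (13), and let $\epsilon>0$ be at least $\|\tau-2W^*\|_2/\nu_0+\|\rho\|_2/\sqrt{\nu_0}$. Then the Kolmogorov distance $\Delta$ between $W^*$ and $\chi^2_{\nu_0}$ is at most $C\epsilon$.*

*Proof.* We may assume that $\epsilon\le1/4$. Put $z_0=\nu_0\sqrt\epsilon\le\nu_0/2$. Let $K$ and $p$ be the distribution function and density of $\chi^2_{\nu_0}$. For $z\ge z_0$, the equation
$$2x\psi'(x)+(\nu_0-x)\psi(x)=1_{\{x\le z\}}-K(z)$$
is solved on $(0,\infty)$ by $\psi(x)=K(x\wedge z)(1-K(x\vee z))/(2xp(x))$. Since
$$2xp(x)=\int_0^x(\nu_0-y)p(y)\,dy=\int_x^\infty(y-\nu_0)p(y)\,dy,$$
we have $|(\nu_0-x)\psi(x)|\le1$. The equation then gives $|\psi'(x)|\le1/x$.

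For $0<x\le z$ we can write
$$\psi(x)=\frac{1-K(z)}2\int_0^1y^{\nu_0/2-1}e^{x(1-y)/2}\,dy,$$
and this formula extends the solution to $x\le0$. Using $1-y\le-\log y$, we get $\psi\le2/\nu_0$ and $|\psi'|\le4/\nu_0^2$ on $(-\infty,z_0]$. By Stirling's formula, $xp(x)\ge\sqrt{\nu_0}/C$ when $|x-\nu_0|\le\sqrt{\nu_0}$. Therefore, on the whole line,
$$|\psi(x)|\le C/\sqrt{\nu_0},\qquad|\psi'(x)|\le1/(x\vee z_0).$$

By (13) and the Cauchy–Schwarz inequality,
$$|\mathbb P[W^*\le z]-K(z)|\le C\epsilon+\epsilon\,\|\nu_0/(W^*\vee z_0)\|_2 .$$
The function $\nu_0^2/(x\vee z_0)^2$ is monotone with total variation $1/\epsilon$. Its mean under $\chi^2_{\nu_0}$ is at most $\nu_0^2/((\nu_0-2)(\nu_0-4))<3$. So the squared norm above is at most $3+\Delta/\epsilon$.

For $z<z_0$, use monotonicity, the bound at $z_0$, and $K(z_0)\le3z_0^2/\nu_0^2=3\epsilon$. We conclude that $\Delta\le C\epsilon+\sqrt{\epsilon\Delta}$, which implies $\Delta\le C\epsilon$. ∎

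### A.5. Proof of Theorem 2

*Part (i).* By (6) and (12), $Q_n-\mathfrak m+\nu=H_{11}^2/C_1+W^*$. If $\nu_0\ge8$, Lemmas 3 and 4 show that, given $u$, the variable $W^*$ is within Kolmogorov distance $C/\sqrt n$ of $\chi^2_{\nu_0}$.

If $\nu_0<8$, then $d$ is bounded. By Lemma 2, $W$ is then within $C/\sqrt n$ of $\chi^2_{d(d+3)/2}$. Both $\mathbb EW$ and $\nu_0$ equal $d(d+3)/2+O(1/n)$. This chi-square law has a bounded density and depends smoothly on its degrees of freedom, so the same conclusion holds.

Since $H_{11}$ is a function of $u$, we may replace $W^*$ by an independent $\chi^2_{\nu_0}$ variable at cost $C/\sqrt n$. By Lemma 1, we may then replace $H_{11}^2/C_1$ by $\chi_1^2$ at the same cost.

*Part (ii), upper bound.* Put $\epsilon=\sqrt{d^3/n}$. By Lemma 2, (5), (6) and (8), the conditional Hellinger distance between $(H_{21},H_{22})$ and $(\sqrt{C_2}\,\xi,\sqrt{\kappa_2}\,\Xi)$, given $u$, is at most $C(\epsilon+\sqrt d\,|\eta^2-C_2|)$. Average over $u$ and apply both claims of Lemma 1.

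*Part (ii), lower bounds.* Let $F^\circ=H_{22}/\sqrt{\kappa_2}$. By (5) and (6), $F^\circ=y_1F+y_2I$, where $y_1=1+O(1/n)$ and $y_2=O(n^{-1/2})$ are functions of $u$. As above, $d_H(F^\circ,\Xi)\le C\epsilon$. Consider
$$\varphi(M)=d^{-3/2}\big(\operatorname{tr}M^3-3(d+1)\operatorname{tr}M\big).$$

Zonal polynomials satisfy $\mathbb E\,\mathcal Z(PB)=\mathcal Z(P)\mathcal Z(B)/\mathcal Z(I)$ (Muirhead, 1982, Theorem 7.2.5). In terms of the power sums $t_j$, those of degree three are, up to scale,
$$\mathcal Z_3=t_1^3+6t_1t_2+8t_3,\qquad\mathcal Z_{21}=t_1^3+t_1t_2-2t_3,\qquad\mathcal Z_{111}=t_1^3-3t_1t_2+2t_3 .$$
Thus $t_3=\frac1{15}\mathcal Z_3-\frac3{20}\mathcal Z_{21}+\frac1{12}\mathcal Z_{111}$. Since $\operatorname{tr}B=0$, we get $\mathbb E[\operatorname{tr}F^3\mid u]=N^{3/2}\vartheta\operatorname{tr}B^3$, where
$$\vartheta=\frac8{15}\frac{d(d+2)(d+4)}{N(N+2)(N+4)}+\frac3{10}\frac{d(d+2)(d-1)}{N(N+2)(N-1)}+\frac16\frac{d(d-1)(d-2)}{N(N-1)(N-2)}\asymp\frac{d^3}{N^3}.$$
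Moreover, $\mathbb E[\operatorname{tr}F\mid u]=0$, and (12) gives $\mathbb E[\operatorname{tr}F^2\mid u]=d(d+1)(1+O(1/n))$. Hence
$$\mathbb E[\varphi(F^\circ)\mid u]=d^{-3/2}y_1^3N^{3/2}\vartheta\operatorname{tr}B^3+O(\epsilon/n).$$
By (5), for $n\ge n_0$ this has the sign of $\kappa_3$ and absolute value $\asymp\epsilon$, uniformly in $u$.

By (F1) and (F2), the conditional fourth central moment of $\varphi(F^\circ)$ is bounded. The Gaussian versions of these facts bound the fourth moment of $\varphi(\Xi)$, whose mean is zero. Chebyshev's inequality now gives $d_{TV}(F^\circ,\Xi)\ge1-C/\epsilon^2$. This proves the second lower bound, and also the first when $\epsilon$ exceeds a large constant.

For bounded $\epsilon$, let $p$ and $p'$ be the densities of $F^\circ$ and $\Xi$ with respect to a common measure. For every $t>0$,
$$\epsilon/C\le\int|\varphi|\,|p-p'|\le2t\,d_{TV}(F^\circ,\Xi)+t^{-1}\int\varphi^2|p-p'| .$$
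By the Cauchy–Schwarz inequality and the fourth moment bounds, the last integral is at most $Cd_H(F^\circ,\Xi)\le C\epsilon$. Taking $t$ to be a large constant gives $d_{TV}(F^\circ,\Xi)\ge\epsilon/C$.

*Part (iii).* Given $(\hat\mu,\hat\Sigma)$, the entry $(\hat LG\hat L^\top)_{12}$ is centred normal with variance (4). Remark 2 therefore proves the claim for $T_n,L_n,R_n$. Now transform the sample by an invertible matrix $\hat K$ depending on $\hat\Sigma$. This amounts to using the loading factor $\hat K^\top\alpha$ and replacing $\hat L$ by $\hat K\hat L$. The same argument then applies to $\tilde T_n,\tilde L_n,\tilde R_n$. ∎

### A.6. Proof of Theorem 3

Here constants may depend on $k,R,\alpha$. Put $V=\alpha^\top Z$, $V_i=\alpha^\top Z_i$ and $\Delta_i=\sqrt n(\hat Z_i-Z_i)$. Let $\mathbb B_j$ be the empirical process of the $j$th column of $(Z_i)$, and set
$$\delta_n(z)=\big(\mathbb B_j(z_j)/\phi(z_j)\big)_{j\le k},\qquad\mathcal E(z)=\sum_je^{z_j^2/3}.$$
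Note that $\mathcal E(Z)\in L^p$ for every $p<3/2$.

*Step 1: approximation of the scores.* Write $\Upsilon=\Phi(1-\Phi)$. We use two classical facts (Shorack and Wellner, 1986, Chapters 10 and 11). First, $\sup|\mathbb B_j|/\Upsilon^{2/5}=O_{\mathbb P}(1)$. Second, the ratios of $r_{ij}/(n+1)$ to $\Phi(Z_{ij})$, and of their complements to one, are bounded away from zero in probability, uniformly in $i$.

We also have $\phi\ge\Upsilon/C$ and $\max_i1/\Upsilon(Z_{ij})=O_{\mathbb P}(n)$. The mean value theorem then gives $|\Delta_{ij}|\le O_{\mathbb P}(1)\Upsilon(Z_{ij})^{-3/5}$, uniformly in $i$. Similarly, $|\mathbb B_j|/\phi\le O_{\mathbb P}(1)\Upsilon^{-3/5}$. At infinity, $\Upsilon(t)^{-3/5}=o(e^{t^2/3})$.

On compact intervals, Taylor's formula gives $\Delta_{ij}=(\mathbb B_j/\phi)(Z_{ij})+o_{\mathbb P}(1)$ uniformly, and $\mathbb B_j/\phi$ converges weakly to a continuous process. Consequently, for every $\varepsilon>0$ there is a finite family of bounded continuous maps $\chi:\mathbb R^k\to\mathbb R^k$ with the following property. For large $n$, with probability at least $1-\varepsilon$, some member satisfies
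$$|\delta_n-\chi|\le\varepsilon\mathcal E\ \text{ everywhere},\qquad|\Delta_i-\chi(Z_i)|\le\varepsilon\mathcal E(Z_i)\ \text{ for all }i.$$
By the Marcinkiewicz–Zygmund law, $n^{-3/2}\sum_i\mathcal E(Z_i)^2\to0$ almost surely. In particular, $\hat R\to R$ in probability.

*Step 2: moving a boundary.* Let $\varrho$ be a continuous function of polynomial growth, and let $\psi$ be continuous with $|\psi|\le C\mathcal E$. For $x\in\mathbb R$ we claim that
$$n^{-1/2}\sum_i\varrho(Z_i)\big(1_{\{V_i\le x+\psi(Z_i)/\sqrt n\}}-1_{\{V_i\le x\}}\big)\xrightarrow{\mathbb P}\phi(x)\,\mathbb E[\varrho(Z)\psi(Z)\mid V=x].\tag{16}$$
The variance of the left-hand side tends to zero by dominated convergence. In its mean, the region $|V-x|>1$ contributes at most $\sqrt n\,\mathbb E[|\varrho|1_{\{C\mathcal E\ge\sqrt n\}}]\to0$.

On the region $|V-x|\le1$, condition on $Z-\beta V$, which is independent of $V$, and substitute $V=x+t/\sqrt n$. Dominated convergence applies, because the suprema of $|\varrho|$ and of $\mathcal E$ over this range of $V$ have an integrable product. This proves (16). The same proof works with a strict inequality in the first indicator.

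*Step 3: trimmed sums of scores.* Let $x\in\{x_1,x_2\}$, and let $\hat I$ index the $[n\Phi(x)]$ smallest values of $\alpha^\top\hat Z_i$. Let $\pi$ be a polynomial of degree at most two with $\mathbb E[\pi(Z)\mid V=x]=0$. We show that
$$n^{-1/2}\sum_{i\in\hat I}\pi(\hat Z_i)=n^{-1/2}\sum_i\pi(Z_i)1_{\{V_i\le x\}}+\Lambda(\delta_n)+o_{\mathbb P}(1),$$
where
$$\Lambda(\chi)=\mathbb E\big[\nabla\pi(Z)^\top\chi(Z)1_{\{V\le x\}}\big]-\phi(x)\,\mathbb E\big[\pi(Z)\alpha^\top\chi(Z)\mid V=x\big].$$

Write the largest benchmark value in $\hat I$ as $x+t_n/\sqrt n$. Step 1 and (16) with $\varrho=1$ show that $t_n=O_{\mathbb P}(1)$. So, with probability at least $1-2\varepsilon$, there are a map $\chi$ as in Step 1 and a point $t$ from a fixed finite set with $|t_n-t|\le\varepsilon$. On this event, $1_{\{i\in\hat I\}}$ lies between the indicators in (16) for
$$\psi=t-\alpha^\top\chi\pm C\varepsilon\mathcal E,$$
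the lower one taken with strict inequality. Apply (16) to the positive and negative parts of $\pi$. The constant $t$ drops out because $\mathbb E[\pi\mid V=x]=0$. Thus $n^{-1/2}\sum_i\pi(Z_i)(1_{\{i\in\hat I\}}-1_{\{V_i\le x\}})$ equals the second term of $\Lambda(\chi)$, up to $O(\varepsilon)+o_{\mathbb P}(1)$.

Next, by Taylor's formula and the end of Step 1,
$$n^{-1/2}\sum_{i\in\hat I}\big(\pi(\hat Z_i)-\pi(Z_i)\big)=n^{-1}\sum_{i\in\hat I}\nabla\pi(Z_i)^\top\Delta_i+o_{\mathbb P}(1).$$
The set $\hat I$ differs from $\{i:V_i\le x\}$ in $o_{\mathbb P}(n)$ indices. By the law of large numbers and uniform integrability, the right-hand side equals the first term of $\Lambda(\chi)$, up to $O(\varepsilon)+o_{\mathbb P}(1)$. Since $|\Lambda(\chi)-\Lambda(\delta_n)|\le C\varepsilon$ and $\varepsilon$ is arbitrary, the expansion follows.

For $x=\infty$ the expansion holds for every quadratic $\pi$, without the boundary term.

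*Step 4: the expansion of $D_n^{\rm rk}$.* Let $\hat I_a$ be the three blocks of the scores. By Step 3, the block means equal $\lambda_a\beta+O_{\mathbb P}(n^{-1/2})$. Put $\pi_a(z)=(z-\lambda_a\beta)(z-\lambda_a\beta)^\top$. The matrix $\mathbb E[\pi_a(Z)\mid V\in J_a]$ equals $\Sigma_*=R+(s^2-1)\beta\beta^\top$ for every $a$. Hence
$$D_n^{\rm rk}=n^{-1/2}\sum_a\frac{c_a}{p_a}\sum_{i\in\hat I_a}\big(\pi_a(\hat Z_i)-\Sigma_*\big)+o_{\mathbb P}(1).$$

Let $\Psi_a$ be the quadratic polynomial that agrees with $\Psi$ on $\{v\in J_a\}$. It differs from $(c_a/p_a)(\pi_a-\Sigma_*)$ by a constant matrix. Since $\mathbb E\Psi(Z)=0$, these constants have zero sum when weighted by $p_a$. As $m_a=np_a+O(1)$, we obtain
$$D_n^{\rm rk}=n^{-1/2}\Big(\sum_i\Psi_3(\hat Z_i)+\sum_{i\in\hat I_1\cup\hat I_2}(\Psi_2-\Psi_3)(\hat Z_i)+\sum_{i\in\hat I_1}(\Psi_1-\Psi_2)(\hat Z_i)\Big)+o_{\mathbb P}(1).$$

The continuity of $f$ gives $\mathbb E[(\Psi_a-\Psi_{a+1})(Z)\mid V=x_a]=0$, so Step 3 applies entrywise. It yields $n^{-1/2}\sum_i\Psi(Z_i)$ plus three terms $\Lambda(\delta_n)$. These terms add up to $\sum_j\int\mathbb B_j\Theta_j\,dt$, with
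$$\Theta_j(t)=\sum_{a=1}^3\mathbb E\big[\partial_j\Psi_a(Z)1_{\{V\in J_a\}}\mid Z_j=t\big]+\alpha_j\sum_{a=1}^2\phi_j(x_a\mid t)\,\mathbb E\big[(\Psi_{a+1}-\Psi_a)(Z)\mid V=x_a,Z_j=t\big].\tag{17}$$
Here $\phi_j(\cdot\mid t)$ is the conditional density of $V$ given $Z_j=t$. If $\alpha$ is a multiple of $e_j$, then $Z_j$ is constant on each boundary. The boundary terms then vanish and the second sum is omitted. By Leibniz's rule, (17) agrees almost everywhere with the definition in Section 4.2. This proves the expansion.

*Step 5: the covariance.* By (17), $\Theta_j$ has polynomial growth, locally uniformly in $R$, and is continuous in $R$ for almost every $t$. Dominated convergence shows that $\Omega(R)$ is finite and continuous in $R$.

Suppose that $\sum_{j<l}M_{jl}\Psi^{\rm rk}_{jl}(Z)=0$ almost surely, and choose $a$ with $c_a\ne0$. In the interior of $\{v\in J_a\}$, the polynomial $\sum_{j<l}M_{jl}(\Psi_a)_{jl}$ is then a sum of continuous functions of single coordinates. Its quadratic part is $(c_a/p_a)\sum_{j<l}M_{jl}z_jz_l$. Taking mixed second differences gives $M=0$, so $\Omega(R)$ is positive definite. The central limit theorem and Slutsky's theorem complete the proof. ∎
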